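# Tight Certificates for Entangled Inputs to Noisy Quantum Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A basis state sent through $n$ depolarizing channels produces a classical distribution that is constant on Hamming spheres. It is conjectured that no entangled input produces a more concentrated output: for every $k$, the sum of the $k$ largest output eigenvalues should be maximized by a basis state. We prove this inequality, with no error term and for every $n$, whenever $k$ is the size of a Hamming ball and the noise exceeds an explicit threshold. For qubits, the range contains every entanglement-breaking depolarizing channel. The result holds for all channels with the same lower bound on their output eigenvalues, and for this class of qubit channels it fails at every other $k$. In this noise range, it follows that perfect classical codes are optimal among all entangled codes. We also find that, for generic unital qubit channels in this range, entanglement helps to send one bit if and only if the number of channel uses is even.

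## 1 Introduction

Entangled codewords do not increase the classical capacity of a depolarizing channel [8]. Capacity is an asymptotic quantity, however, and does not tell us whether they lower the error probability at a fixed length. Bennett, Fuchs and Smolin [2] raised this question for sending one bit. With two channel uses, they found an advantage for the two-Pauli channel and, numerically, none for the depolarizing channel.

For depolarizing channels, the natural general statement is the *majorization conjecture*, formulated explicitly by Song, Wang, Tomamichel and Fang [14]. It asserts that for every $n$ and $k$, a pure product input maximizes the sum of the $k$ largest output eigenvalues. The best available comparison for general $n$ is approximate [14]. It yields refined coding asymptotics, but an inequality with an error term cannot show that a particular code is optimal.

In this work, we obtain exact inequalities in a setting related to the stratified likelihood ratio analysis of Lee, Yuan, Chang and Jaakkola [10]. The discrete noise that they use for $\ell_0$ robustness is the depolarizing channel restricted to diagonal states. Their optimal classifier accepts whole regions of constant likelihood ratio in sorted order, so its threshold can be moved freely in the gap between two consecutive ratios. We spread the threshold over such a gap. This costs nothing on classical inputs, and it supplies enough curvature to absorb the coherences of an entangled input, one site at a time.

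This proves the conjectured inequality at every boundary between two regions, for all $n$. The depolarizing probability must be at least $2/3$ for qubits and at least $4d/(4d+3)$ in dimension $d\ge3$. In the qubit range, it settles the one-bit problem for every unital channel at every odd length, and for generic unital channels at every length. We do not prove the full conjecture: values of $k$ inside a region, and weaker noise, remain open.

## 2 Related Work

King [7, 8] proved that maximal output Schatten norms are multiplicative for unital qubit channels and for depolarizing channels. This gives the case $k=1$ of the conjecture. We borrow his strategy of decomposing one channel according to the marginal of its input. Fujiwara and Hashizume [4] proved the case $n=2$. The conjecture is a special case of strong spin alignment [1], which is false in general [13]. A preprint reports a three-qubit result for the version with compatible marginals [18].

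The closest work is that of Song et al. [14]. They order the shifted log-determinants of the outputs and deduce majorization up to a defect, without our noise restriction. Our qubit proof also uses a log-determinant. We apply it to the test rather than to the state, and match it to a single gap so that no defect arises. To our knowledge, exact inequalities at all Hamming ball sizes and all $n$ were not known at any nontrivial noise level.

Our channels are entanglement breaking [6], but their outputs on entangled inputs need not be mixtures of outputs on product inputs [15]. Indeed, Proposition 5 and Theorem 8 show that entangled inputs can strictly help in this class.

Depolarizing noise has also been used to certify quantum classifiers [3, 16] and to provide differential privacy [5]. For noise applied to each qubit separately, we give guarantees that are attained for any number of attacked qubits.

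## 3 Certification Methodology

We set up the comparison in §3.1, explain the role of the gaps in §3.2, and give the inductive step in §3.3–3.4. In §3.5 we show that the restriction to ball sizes is necessary. The proofs are in Appendix A.

### 3.1 A Framework for Tight Certificates

Fix $d\ge2$ and $0<\beta<1/d$, and put
$$\alpha\triangleq1-(d-1)\beta,\qquad t\triangleq\beta/\alpha,\qquad\lambda\triangleq1-t .$$
The depolarizing channel is $\mathcal D(X)\triangleq(\alpha-\beta)X+\beta\operatorname{Tr}(X)I$. A channel $\Phi$ with output space $\mathbb C^d$ and any finite input dimension has *floor* $\beta$ if $\Phi(\rho)\succeq\beta I$ for all states $\rho$. For example, $\mathcal D$ has floor $\beta$. Throughout the paper we assume
$$t\ge\tfrac12\ \text{ if } d=2,\qquad\qquad t\ge\tfrac47\ \text{ if } d\ge3. \tag{1}$$
Equivalently, $\beta\ge1/3$ if $d=2$, and $\beta\ge4/(4d+3)$ if $d\ge3$.

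**Likelihood ratio regions.** The reference output $\mu\triangleq\mathcal D(|0\rangle\langle0|)^{\otimes n}$ is diagonal. Its likelihood ratio against the uniform distribution is constant on the set $\mathcal L_j$ of strings with $j$ nonzero letters. Write
$$N_j\triangleq|\mathcal L_j|=\binom nj(d-1)^j,\qquad \mu_j\triangleq\alpha^{n-j}\beta^j,\qquad V_j\triangleq\sum_{i\le j}N_i,\qquad p_j\triangleq\sum_{i\le j}N_i\mu_i .$$
Let $\Lambda_k(X)$ be the sum of the $k$ largest eigenvalues of $X$. The greedy solution in [10, Lemma 2] shows that $\Lambda_k(\mu)$ interpolates linearly between the points $(V_j,p_j)$. A *test* is an operator $T$ with $0\preceq T\preceq I$.

**Theorem 1.** *Assume (1). Let $\Phi=\Phi_1\otimes\dots\otimes\Phi_n$, where every $\Phi_i$ has floor $\beta$. Put $\kappa\triangleq t\ln(1/t)/\lambda$ if $d=2$, and $\kappa\triangleq(1+t)/2$ if $d\ge3$. For every state $\rho$, every test $T$ and every $j\in\{0,\dots,n\}$,*
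$$\operatorname{Tr}T\Phi(\rho)\le p_j+\kappa\mu_j\,(\operatorname{Tr}T-V_j). \tag{2}$$
*In particular, $\Lambda_{V_j}(\Phi(\rho))\le p_j=\Lambda_{V_j}(\mu)$.*

### 3.2 A Warm-up Example: Classical Inputs

Define a cost on $[0,1]$ and its convex conjugate on $\mathbb R$ by
$$h(y)\triangleq\begin{cases}-\dfrac t\lambda\ln(1-\lambda y),&d=2,\\[2mm] ty+\dfrac\lambda2y^2,&d\ge3,\end{cases}\qquad\qquad f(x)\triangleq\max_{0\le y\le1}\,\bigl(xy-h(y)\bigr).$$
In both cases $h$ is strictly convex, with $h(0)=0$, $h(1)=\kappa$, $h'(0)=t$ and $h'(1)=1$. Hence
$$f(x)\ge\max\{x-\kappa,0\},\quad\text{with equality for } x\le t \text{ and for } x\ge1. \tag{3}$$
Thus $f$ is a hinge whose corner has been rounded over $[t,1]$. The eigenvalues of $\mu/\mu_j$ are integer powers of $t$, so the rounding does not affect them.

For a diagonal input to $\mathcal D^{\otimes n}$, we can condition on the first letter. Up to a factor $\alpha$, the conditional output is $S\oplus tS\oplus\dots\oplus tS$, where $S$ is an output of the other channels. Its $f$-trace is $\operatorname{Tr}f(S)+(d-1)\operatorname{Tr}f(tS)$. Convexity and induction then show that a basis state maximizes the $f$-trace at every scale.

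**Discussion.** The classical argument works for any convex $f$. For an entangled input, the output also has off-diagonal blocks. These couple eigenvectors of $S$ with eigenvectors of $tS$, and can split equal eigenvalues at first order. A sharp hinge placed at such an eigenvalue gains from the splitting. We will show that the rounded hinge still obeys the classical recursion.

### 3.3 A General Lemma for Coherent Blocks

Let $1\le m\le d$, and let $v\in\mathbb R^m$ have one entry equal to $1$ and all others equal to $t$. For independent uniform phases $\theta=(\theta_1,\dots,\theta_m)$, define
$$u_\theta\triangleq\sum_y\sqrt{v_y}\,e^{\mathrm i\theta_y}|y\rangle,\qquad \sigma_\theta\triangleq(1-\gamma)\operatorname{diag}(v)+\gamma\,u_\theta u_\theta^\dagger,\qquad\gamma\triangleq\lambda/t\le1. \tag{4}$$

**Lemma 2.** *For every continuous family $S_\theta$ of Hermitian matrices,*
$$\operatorname{Tr}f\bigl(\mathbb E[\sigma_\theta\otimes S_\theta]\bigr)\le\mathbb E\bigl[\operatorname{Tr}f(S_\theta)+(m-1)\operatorname{Tr}f(tS_\theta)\bigr].$$

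The right side is the bound that Jensen's inequality would give if $\sigma_\theta$ were replaced by its diagonal. So the off-diagonal entries cost nothing, however $S_\theta$ is correlated with their phases.

### 3.4 A Decomposition of the Discrete Noise

Let $\mathcal S$ be a set of states on a finite-dimensional space $\mathcal H$. Let $\tau$ be Hermitian on $\mathbb C^m\otimes\mathcal H$, with blocks $\tau_{xy}$, and write $\tau[u]\triangleq(u^\dagger\otimes I)\tau(u\otimes I)$. We call $\tau$ *admissible* if $\operatorname{Tr}\tau=1$ and every $\tau[u]$ is a nonnegative multiple of an element of $\mathcal S$. We do not require $\tau\succeq0$. The rescaled noise on the first factor, in any dimension $m$, is
$$\mathcal E(\tau)\triangleq\lambda\tau+t\,I\otimes\operatorname{Tr}_1\tau .$$

The marginal of an admissible $\tau$ on $\mathbb C^m$ is a state. Since $\mathcal E$ commutes with changes of basis, we may assume that this marginal is $\operatorname{diag}(w_1,\dots,w_m)$. Let $u^x_\theta$ and $\sigma^x_\theta$ be given by (4) with $v_x=1$. Let $\tau^{(x)}$ be $\tau$ with block row and block column $x$ deleted.

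**Lemma 3.** *With the last direct summand placed in block $(x,x)$,*
$$\mathcal E(\tau)=\sum_xw_x\,\mathbb E\bigl[\sigma^x_\theta\otimes\tau[u^x_\theta]\bigr]+\lambda\sum_x\Bigl(w_x\,\mathcal E(\tau^{(x)})\oplus t(1-w_x)\tau_{xx}\Bigr). \tag{5}$$

Lemma 2 applies to the first sum, and the second sum consists of smaller instances of the same problem. Together they give the classical recursion.

**Lemma 4.** *Let $F(s)\triangleq\sup_{S\in\mathcal S}\operatorname{Tr}f(sS)$. For every $m\le d$, every admissible $\tau$ and every $s>0$,*
$$\operatorname{Tr}f\bigl(s\,\mathcal E(\tau)\bigr)\le F(s)+(m-1)F(ts).$$

Theorem 1 follows by applying Lemma 4 at each site and then using (3).

### 3.5 Tightness: Values of $k$ Inside a Region

**Proposition 5.** *Assume (1), and let $1\le j\le n-1$ and $V_{j-1}<k<V_j$. There are channels $\Phi_1,\dots,\Phi_n$ with floor $\beta$ and a state $\rho$ such that $\Lambda_k(\Phi(\rho))>\Lambda_k(\mu)$.*

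For qubits $N_n=1$, so the classification is complete. The inequality $\Lambda_k(\Phi(\rho))\le\Lambda_k(\mu)$ holds for all inputs and all channels with floor $\beta\ge1/3$ if and only if $k$ is the size of a Hamming ball. A proof of the conjecture for the remaining $k$ must therefore use more about $\mathcal D$ than its floor.

## 4 Communication and Certification

### 4.1 Perfect Codes

A code consists of $M$ arbitrary input states and a joint decoding measurement, and messages are equiprobable. The standard comparison with the maximally mixed output [11, 12] turns Theorem 1 into a sphere-packing bound.

**Corollary 6.** *In the setting of Theorem 1, every code with $M$ messages has success probability at most $p_j+\kappa\mu_j(d^n/M-V_j)$, for every $j$. If a classical perfect code of length $n$, size $M$ and radius $j$ exists over $d$ letters, then the optimal success probability for $\mathcal D^{\otimes n}$ is exactly $p_j$.*

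Thus, under (1), the Hamming codes, both Golay codes and the binary repetition codes of odd length are optimal among all entangled codes.

### 4.2 An $\ell_0$ Certificate for Quantum Classifiers

An adversary that acts on $r$ sites leaves the joint state of the other sites unchanged. A classifier outputs a given label with probability $\operatorname{Tr}T\Phi(\rho)$, for some test $T$. For $d=2$, put
$$p^{(r)}_j\triangleq\sum_{i\le j}\binom ri\alpha^{r-i}\beta^i,\qquad q^{(r)}_j\triangleq\sum_{i\le j}\binom ri\alpha^i\beta^{r-i}.$$

**Corollary 7.** *In the setting of Theorem 1 with $d=2$, suppose that $\rho$ and $\bar\rho$ agree after some $r$ sites are traced out. For every test $T$ and every $0\le j<r$,*
$$\operatorname{Tr}T\Phi(\bar\rho)\ge q_j^{(r)}+t^{\,r-1-2j}\bigl(\operatorname{Tr}T\Phi(\rho)-p_j^{(r)}\bigr).$$
*Equality is attained for $\Phi=\mathcal D^{\otimes n}$.*

The points $(p^{(r)}_j,q^{(r)}_j)$ are the breakpoints of the classical certificate of [10] on binary inputs. At each of them, the certificate is unchanged by entangled inputs, quantum adversaries and joint measurements.

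Taking $r=n$ odd and $j=(n-1)/2$ shows that the largest trace distance between two outputs of $\mathcal D^{\otimes n}$ is exactly $2p_j-1$. For $\beta=1/3$ and $n=5$ this is $141/243$. Splitting off the fully depolarizing term gives only the bound $1-(2\beta)^n=211/243$.

### 4.3 Sending One Bit

A unital qubit channel acts linearly on Bloch vectors, with singular values $s_1\ge s_2\ge s_3$. The *repetition code* sends $n$ copies of one of the two pure states along a top singular direction, and is decoded by majority.

**Theorem 8.** *Consider sending one bit with $n$ uses of a unital qubit channel with $0<s_1\le1/3$. The repetition code is optimal among codes with separable codewords. Moreover:*

1. *If $n$ is odd, it is optimal among all codes.*
2. *If $n$ is even and $s_2\ne s_3$, some entangled code has strictly smaller error.*

## 5 Conclusion

The gaps between likelihood ratio regions allow a classical induction to go through exactly for entangled inputs. At high noise, this proves the conjectured majorization inequalities at every Hamming ball size and identifies optimal codes of unbounded length. The conjecture remains open inside the regions and outside the range (1). In particular, we do not settle the one-bit problem for the depolarizing channel at even lengths $n\ge4$.

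## A Proofs

We use two standard facts. First, $X\mapsto\operatorname{Tr}f(X)$ is convex on Hermitian matrices because $f$ is convex. The second is Klein's principle. Let $X,Y$ be Hermitian, and suppose that $\sum_la_l(x)b_l(y)\ge0$ for all eigenvalues $x$ of $X$ and $y$ of $Y$. Then $\sum_l\operatorname{Tr}a_l(X)b_l(Y)\ge0$, as one sees by expanding in the two eigenbases. In particular, for Hermitian $X$,
$$\operatorname{Tr}f(X)=\max_{0\preceq T\preceq I}\bigl(\operatorname{Tr}TX-\operatorname{Tr}h(T)\bigr), \tag{6}$$
and the maximum is attained at $T=f'(X)$.

### A.1 The proof of Lemma 2

For $m=1$ the claim is Jensen's inequality. Let $m\ge2$, and put
$$g(x)\triangleq f(x)+(m-1)f(tx),\qquad\Gamma\triangleq1+(m-1)t .$$
Let $T$ attain the maximum in (6) for $X=\mathbb E[\sigma_\theta\otimes S_\theta]$, and define
$$G_\theta\triangleq\operatorname{Tr}_1[(\sigma_\theta\otimes I)T].$$
Then $\operatorname{Tr}TX=\mathbb E\operatorname{Tr}G_\theta S_\theta$. Since $\sigma_\theta\succeq0$ has trace $\Gamma$, we also have $0\preceq G_\theta\preceq\Gamma I$.

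It suffices to find a function $H$ on $[0,\Gamma]$ with the two properties
$$xy\le g(x)+H(y)\quad\text{for all } x\in\mathbb R,\ y\in[0,\Gamma], \tag{7}$$
$$\mathbb E\operatorname{Tr}H(G_\theta)\le\operatorname{Tr}h(T). \tag{8}$$
Indeed, Klein's principle applied to (7), followed by (8), gives
$$\operatorname{Tr}f(X)=\mathbb E\operatorname{Tr}G_\theta S_\theta-\operatorname{Tr}h(T)\le\mathbb E\operatorname{Tr}g(S_\theta).$$

*Case $d=2$.* Here $m=2$. We have $\mathbb E[\sigma_\theta\otimes S_\theta]=\mathbb E[u_\theta u_\theta^\dagger\otimes S'_\theta]$ for $S'_\theta\triangleq\gamma S_\theta+(1-\gamma)\mathbb ES_\theta$. By convexity, $\mathbb E\operatorname{Tr}g(S_\theta')\le\mathbb E\operatorname{Tr}g(S_\theta)$. So it is enough to prove the lemma with $\sigma_\theta$ replaced by $u_\theta u_\theta^\dagger$, and we make this replacement in the definition of $G_\theta$.

Take $H(y)\triangleq-(t/\lambda)\ln(1-\lambda y)$. It extends $h$, and it is finite on $[0,1+t]$ because $1-\lambda(1+t)=t^2$. From $1-\lambda(1+ty)=t(1-\lambda y)$ we get
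$$H(1+ty)=h(1)+h(y),\qquad0\le y\le1 .$$
On $[0,1]$, property (7) holds because $f(tx)\ge0$. On $[1,1+t]$, it holds because
$$x(1+ty)-H(1+ty)=\bigl(x-h(1)\bigr)+\bigl(txy-h(y)\bigr)\le f(x)+f(tx).$$

Property (8) is the inequality
$$\mathbb E\ln\det(I-\lambda G_\theta)\ge\ln\det(I-\lambda T). \tag{9}$$
We prove it by analytic factorization, a device from prediction theory [17]. Order the coordinates so that $v=(1,t)$, and let
$$A(z)\triangleq\begin{pmatrix}\sqrt t&-\lambda z\\0&\sqrt t\end{pmatrix},\qquad W(z)\triangleq\begin{pmatrix}(I-T)^{1/2}\\(A(z)\otimes I)\,T^{1/2}\end{pmatrix}.$$
For $z=e^{\mathrm i(\theta_1-\theta_2)}$, the identity $\lambda^2+t=1-\lambda t$ gives
$$A(z)^\dagger A(z)=\begin{pmatrix}t&-\lambda\sqrt t\,z\\-\lambda\sqrt t\,\bar z&1-\lambda t\end{pmatrix}=I-\lambda u_\theta u_\theta^\dagger .$$
Using $\det(I-BC)=\det(I-CB)$, we obtain
$$\det W(z)^\dagger W(z)=\det\bigl(I-\lambda T^{1/2}(u_\theta u_\theta^\dagger\otimes I)T^{1/2}\bigr)=\det(I-\lambda G_\theta).$$
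At the origin, $W(0)^\dagger W(0)=I-T+tT=I-\lambda T$.

By the Cauchy–Binet formula, $\det W(z)^\dagger W(z)$ is a sum of squared moduli of polynomials in $z$. Its logarithm is therefore subharmonic, so its mean over the unit circle is at least its value at $0$. This is (9).

*Case $d\ge3$.* Now $f''=1/\lambda$ on $(t,1)$. Hence $g'$ increases continuously from $0$ to $\Gamma$ on $[t,1/t]$. Its slope is $1/\lambda$ on $(t,1)$ and $(m-1)t^2/\lambda$ on $(1,1/t)$.

Take $H(y)\triangleq\max_x(xy-g(x))$, so that (7) holds. The derivative $H'$ is the inverse of $g'$ on $[t,1/t]$, and is therefore Lipschitz with constant $\lambda/t^2$. Consequently
$$H(y)\le H(\bar y)+H'(\bar y)(y-\bar y)+\frac{\lambda}{2t^2}(y-\bar y)^2,\qquad y,\bar y\in[0,\Gamma].$$
Apply Klein's principle to $G_\theta$ and $\bar G\triangleq\mathbb EG_\theta=\sum_yv_yT_{yy}$. The linear term has mean zero, so
$$\mathbb E\operatorname{Tr}H(G_\theta)\le\operatorname{Tr}H(\bar G)+\frac\lambda{2t^2}\,\mathbb E\|G_\theta-\bar G\|_2^2, \tag{10}$$
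where $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

For the first term, put $Z\triangleq H'(\bar G)$. By (6),
$$\operatorname{Tr}H(\bar G)=\operatorname{Tr}\bar GZ-\operatorname{Tr}g(Z)=\sum_y\bigl(\operatorname{Tr}T_{yy}\,v_yZ-\operatorname{Tr}f(v_yZ)\bigr)\le\sum_y\operatorname{Tr}h(T_{yy}).$$
For the second term, the functions $e^{\mathrm i(\theta_y-\theta_x)}$ with $x\ne y$ are orthonormal. Therefore
$$\mathbb E\|G_\theta-\bar G\|_2^2=\gamma^2\sum_{x\ne y}v_xv_y\|T_{xy}\|_2^2\le\gamma^2t\sum_{x\ne y}\|T_{xy}\|_2^2 .$$
Since $t\ge4/7$, we have $\lambda^2\le63/343<t^3$, and so $\gamma^2\le t$. The right side of (10) is thus at most
$$\sum_y\operatorname{Tr}h(T_{yy})+\frac\lambda2\sum_{x\ne y}\|T_{xy}\|_2^2=\operatorname{Tr}h(T).$$
This proves (8). ∎

### A.2 The proof of Lemma 3

Let $S\triangleq\sum_y\tau_{yy}$. The diagonal blocks of $\mathcal E(\tau)$ are $tS+\lambda\tau_{yy}$, and its off-diagonal blocks are $\lambda\tau_{yy'}$.

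Fix $x$, and let $P^x\triangleq\mathbb E[\sigma_\theta^x\otimes\tau[u_\theta^x]]$. Averaging over the phases gives
$$P^x_{yy}=v_y(tS+\lambda\tau_{xx}),\qquad P^x_{yy'}=\gamma v_yv_{y'}\tau_{yy'}\quad(y\ne y').$$
Since $v_x=1$ and $\gamma t=\lambda$, the difference $\mathcal E(\tau)-P^x$ vanishes in block row and block column $x$. For distinct $y,y'\ne x$, its $(y,y')$ block is $(\lambda-\lambda t)\tau_{yy'}=\lambda^2\tau_{yy'}$. Its $(y,y)$ block is
$$\lambda\tau_{yy}+\lambda t(S-\tau_{xx})=\lambda\bigl(\lambda\tau_{yy}+t(S-\tau_{xx})\bigr)+\lambda t\,\tau_{yy}.$$
Hence
$$\mathcal E(\tau)=P^x+\lambda\bigl(\mathcal E(\tau^{(x)})\oplus0\bigr)+\lambda t\sum_{y\ne x}|y\rangle\langle y|\otimes\tau_{yy}.$$
Multiply by $w_x$ and sum over $x$. The last terms add up to $\lambda t\sum_y(1-w_y)|y\rangle\langle y|\otimes\tau_{yy}$, which gives (5). ∎

### A.3 The proof of Lemma 4

We use induction on $m$. If $m=1$, then $\mathcal E(\tau)=\tau\in\mathcal S$ and the claim is immediate.

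Let $m\ge2$. Because the marginal is diagonal, $\operatorname{Tr}\tau[u^x_\theta]=t+\lambda w_x$ for every $\theta$. Thus $S^x_\theta\triangleq\tau[u^x_\theta]/(t+\lambda w_x)$ belongs to $\mathcal S$.

If $w_x=0$, admissibility forces $\tau_{xx}=0$. If $w_x=1$, it forces $\tau^{(x)}[u]=0$ for all $u$, and so $\tau^{(x)}=0$ by polarization. In both cases, term $x$ of the second sum in (5) vanishes. We can therefore rewrite (5) as
$$\mathcal E(\tau)=\sum_xw_x(t+\lambda w_x)\,\mathbb E[\sigma_\theta^x\otimes S^x_\theta]+\sum_{x:\,0<w_x<1}\lambda w_x(1-w_x)\left(\mathcal E\Bigl(\frac{\tau^{(x)}}{1-w_x}\Bigr)\oplus t\,\frac{\tau_{xx}}{w_x}\right).$$
The coefficients are nonnegative and sum to $\sum_xw_x(t+\lambda)=1$. By convexity, it is enough to bound $\operatorname{Tr}f(s\,\cdot)$ on each matrix in this combination.

For a matrix in the first sum, Lemma 2 applied to $sS^x_\theta$ gives $F(s)+(m-1)F(ts)$.

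For a matrix in the second sum, $\tau^{(x)}/(1-w_x)$ is admissible in dimension $m-1$, and $\tau_{xx}/w_x\in\mathcal S$. By induction, the first direct summand contributes at most $F(s)+(m-2)F(ts)$. The other contributes at most $F(ts)$. ∎

### A.4 The proof of Theorem 1

Let $\Psi_n(s)\triangleq\sum_{i=0}^n\binom ni(d-1)^if(st^i)$. By Pascal's rule, $\Psi_n(s)=\Psi_{n-1}(s)+(d-1)\Psi_{n-1}(ts)$. We claim that
$$\operatorname{Tr}f\bigl(s\alpha^{-n}\Phi(\rho)\bigr)\le\Psi_n(s)\quad\text{for all } s>0 \text{ and all states }\rho. \tag{11}$$
For $n=0$ both sides equal $f(s)$. For $n\ge1$, define
$$\Pi(X)\triangleq\frac{\Phi_1(X)-\beta\operatorname{Tr}(X)I}{\alpha-\beta}.$$
The floor condition says that $\Pi$ is a positive map. It preserves the trace, and $\Phi_1=\mathcal D\circ\Pi$.

Let $\Phi'\triangleq\Phi_2\otimes\dots\otimes\Phi_n$, let $\mathcal S$ be its set of output states, and put $\tau\triangleq(\Pi\otimes\Phi')(\rho)$. Then $\Phi(\rho)=\alpha\,\mathcal E(\tau)$, and
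$$\tau[u]=\Phi'\Bigl(\operatorname{Tr}_1\bigl[(\Pi^*(uu^\dagger)\otimes I)\rho\bigr]\Bigr).$$
The adjoint $\Pi^*$ is positive, so the argument of $\Phi'$ is positive semidefinite. Hence $\tau$ is admissible. Lemma 4 at scale $s\alpha^{-(n-1)}$, together with the induction hypothesis, proves (11).

Now take $s=t^{-j}$, so that $s\alpha^{-n}=1/\mu_j$. We have $t^{i-j}\ge1$ for $i\le j$, and $t^{i-j}\le t$ for $i>j$. By (3) and (11),
$$\operatorname{Tr}T\Bigl(\frac{\Phi(\rho)}{\mu_j}-\kappa I\Bigr)\le\operatorname{Tr}f\Bigl(\frac{\Phi(\rho)}{\mu_j}\Bigr)\le\sum_{i\le j}N_i\,(t^{i-j}-\kappa)=\frac{p_j}{\mu_j}-\kappa V_j .$$
This is (2). For the last assertion, let $T$ project onto $V_j$ leading eigenvectors of $\Phi(\rho)$. ∎

### A.5 The proof of Proposition 5

Let $\Phi_1(X)\triangleq\mathcal D(X^{\mathsf T})$, and let $\Phi_i\triangleq\mathcal D$ for $i\ge2$. The Choi matrix of $\Phi_1$ is $\alpha(\lambda\,\mathrm{SWAP}+tI)$, which is positive semidefinite because $t\ge\lambda$. So $\Phi_1$ is a channel, and it has floor $\beta$. Consider
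$$\psi_\epsilon\triangleq(\cos\epsilon\,|00\rangle+\sin\epsilon\,|11\rangle)\otimes|0\rangle^{\otimes(n-2)}. \tag{12}$$
Its output is $\mu+\epsilon B+O(\epsilon^2)$, where
$$B=(\alpha-\beta)^2\bigl(|01\rangle\langle10|+|10\rangle\langle01|\bigr)\otimes\mathcal D(|0\rangle\langle0|)^{\otimes(n-2)}.$$
The compression of $B$ to the span of $\mathcal L_j$ is traceless. It is nonzero because $1\le j\le n-1$. Since $0<k-V_{j-1}<N_j$, its $k-V_{j-1}$ largest eigenvalues have a sum $c>0$.

Let $T$ project onto the span of the corresponding eigenvectors and of $\mathcal L_0,\dots,\mathcal L_{j-1}$. Then $T$ has rank $k$, and its expectation in the output is $\Lambda_k(\mu)+c\epsilon+O(\epsilon^2)$. A small $\epsilon>0$ proves the claim. ∎

### A.6 The proof of Corollary 6

Apply (2) to each codeword and its decoding operator, and average over the messages. The traces of the decoding operators sum to $d^n$, which gives the bound.

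For a perfect code, $MV_j=d^n$, so the bound equals $p_j$. Encoding in basis states and decoding to the nearest codeword attains it. ∎

### A.7 The proof of Corollary 7

First let $n=r$, and put $j'\triangleq r-1-j$. Then $V_{j'}=2^r-V_j$ and $p_{j'}=1-q^{(r)}_j$. Applying (2) to $(\rho,T,j)$ and to $(\bar\rho,I-T,j')$ gives
$$\operatorname{Tr}T\Phi(\rho)-p^{(r)}_j\le\kappa\mu_j(\operatorname{Tr}T-V_j),\qquad \operatorname{Tr}T\Phi(\bar\rho)-q^{(r)}_j\ge\kappa\mu_{j'}(\operatorname{Tr}T-V_j).$$
The claim follows because $\mu_{j'}/\mu_j=t^{r-1-2j}$.

Now let $n>r$. For $e$ uniform on the unit sphere of $\mathbb R^3$ and $\vec\sigma$ the vector of Pauli matrices,
$$\mathcal D(X)=\mathbb E_e\left[\operatorname{Tr}\bigl((I+e\cdot\vec\sigma)X\bigr)\,\frac{I+3(\alpha-\beta)\,e\cdot\vec\sigma}2\right].$$
Since $\alpha-\beta\le1/3$, this is a measurement followed by a state preparation. The same is true of each $\Phi_i=\mathcal D\circ\Pi_i$, because $\Pi_i^*$ is positive and unital.

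Perform these measurements on the $n-r$ unattacked sites. The joint outcome has the same law under $\rho$ and $\bar\rho$. Given the outcome, both hypotheses prepare the same state on those sites, so $T$ induces one common test on the remaining $r$ outputs. Apply the case $n=r$ to the two conditional inputs, and average over the outcome.

For equality, take $\rho=|0^n\rangle\langle0^n|$, and obtain $\bar\rho$ by flipping the $r$ attacked bits. Let $T$ accept the strings with at most $j$ ones on those sites. ∎

### A.8 The proof of Theorem 8

Every output has Bloch length at most $s_1$. The channel therefore has floor $\beta=(1-s_1)/2\ge1/3$, with $\alpha-\beta=s_1$.

*Separable codewords.* The success probability is convex in the pair of codewords, so it suffices to consider product states. Let $x,x'$ be the Bloch vectors of the two outputs at one site. The vectors $(\alpha x-\beta x')/s_1$ and $(\alpha x'-\beta x)/s_1$ have length at most $1$, and so they define states $\omega,\omega'$. The two outputs equal $\alpha\omega+\beta\omega'$ and $\beta\omega+\alpha\omega'$. The receiver can thus prepare them from the output of the repetition code, one site at a time.

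*Odd $n$.* Apply Corollary 6 with $M=2$ and $j=(n-1)/2$. Since $V_j=2^{n-1}$, the bound is $p_j$, which the repetition code attains.

*Even $n$.* After unitaries at the input and output, the channel $\mathcal N$ acts on Bloch vectors as $\operatorname{diag}(a,b,s_1)$, with $|a|=s_2$ and $|b|=s_3$ [9]. Then
$$\mathcal N(|1\rangle\langle0|)=\frac{a+b}2\,|1\rangle\langle0|+\frac{a-b}2\,|0\rangle\langle1| .$$
Use the codewords $\psi_\epsilon$ from (12) and $|1\rangle^{\otimes n}$. The difference of their outputs is $\Delta+\epsilon B+O(\epsilon^2)$, where $\Delta$ is the difference for the repetition code. The matrix $\Delta$ is diagonal. It is positive on $\mathcal L_j$ for $j<n/2$, zero on $\mathcal L_{n/2}$, and negative on the other regions.

The matrix $B$ has zero diagonal, and its part that preserves Hamming weight is
$$\frac{a^2-b^2}2\bigl(|01\rangle\langle10|+|10\rangle\langle01|\bigr)\otimes\operatorname{diag}(\alpha,\beta)^{\otimes(n-2)}.$$
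Since $s_2\ne s_3$, the compression of $B$ to the span of $\mathcal L_{n/2}$ is nonzero and traceless. It therefore has an eigenvalue $c>0$.

Let $T$ project onto the span of a corresponding eigenvector and of all $\mathcal L_j$ with $j<n/2$. Decoding with $\{T,I-T\}$ improves on the repetition code by $c\epsilon/2+O(\epsilon^2)$, which is positive for small $\epsilon>0$. ∎
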